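# Few Users Need Suffer: Optimal Exception Bounds for Locally Private Degree Estimation under Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy Chowdhury, Imola and Chaudhuri studied non-interactive degree estimation under $\epsilon$-edge local differential privacy (LDP) when $m$ of the $n$ users are malicious. They obtained error $\tilde O(m+\sqrt n/\epsilon)$ against poisoned inputs and $\tilde O((m+\sqrt n)/\epsilon)$ against poisoned responses. We show that the extra factor $1/\epsilon$ can be confined to a small number of users. For $\epsilon\le1$ and any target error $\alpha$ with $C(m+\sqrt{n\ln n}/\epsilon)\le\alpha\le c\min\{m/\epsilon,n\}$, the optimal number of users whose error exceeds $\alpha$ is
$$\Theta\left(\Big(\frac{m}{\epsilon\alpha}\Big)^2\,\frac{\ln(n/m)}{\ln(\alpha/m)}\right).$$
The upper bound uses randomized response with a new aggregator. The lower bound holds for all non-interactive protocols if the attacker can see the honest responses. Without that ability, it holds for bitwise factorable protocols and for protocols that never flag users, and it holds for all non-interactive protocols up to the ratio of logarithms. We also give a polynomial-time aggregator whose root-mean-square error under response poisoning, even over the worst $m$ users, is at the input-poisoning rate.

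## 1 Introduction

In a decentralized social network, each user knows only their own connections. An aggregator who wants everyone's degree can collect randomized reports that satisfy edge LDP. Some users may cheat, either by lying about their connections (*input poisoning*) or by bypassing the randomizer (*response poisoning*).

Roy Chowdhury, Imola and Chaudhuri [1] gave protocols that withstand both attacks. In their bounds, $m$ malicious users contribute error of order $m$ under input poisoning and $m/\epsilon$ under response poisoning. They proved the second bound optimal for bitwise factorable protocols. The difference can be severe: when $m=\epsilon n$, the response-poisoning guarantee is vacuous.

These bounds concern the single worst user, so they do not say how much of the degree vector an attacker can damage. Against the protocols of [1], all $m$ attackers can gain order $m/\epsilon$ at once. We ask how many users *must* be exposed to this amplification.

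The number is small. For $m=\epsilon n$ and large $n$, all but $O(\epsilon^{-2}\ln(1/\epsilon))$ users can be given error $O(m)$. This count does not grow with the network or with the number of attackers. Our contributions, all for non-interactive protocols, are as follows.

- **An exact trade-off.** Call a user an *exception* if their error exceeds $\alpha$. For $\alpha$ between the two rates of [1], we determine the optimal number of exceptions up to a constant factor in three settings (Theorem 1). One of them is the setting of the response-poisoning lower bound of [1].

- **Lower bounds for arbitrary randomizers.** Every protocol needs $\Omega((m/\epsilon\alpha)^2)$ exceptions in this range (Theorem 2). For attackers who see the honest responses, we obtain the sharp bound by showing that any edge-LDP randomizer is nearly factorable on a small random set of edges (Theorem 3).

- **New aggregators.** The optimal aggregator uses the same reports as the Hybrid protocol of [1]. It gives error $\tilde O(1/\epsilon)$ to all honest users outside a small set, and $\tilde O((m+\sqrt n)/\epsilon)$ to everyone (Theorem 6). Its running time is exponential in the number of exceptions. A second aggregator runs in polynomial time, does not need to know $m$, and controls the root-mean-square error (Theorem 7).

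| Target error $\alpha$ | Exceptions under response poisoning | Source |
|---|---|---|
| at least $C(m+\sqrt{n\ln n})/\epsilon$ | $0$ | [1] |
| in the range $(\star)$ of Section 4 | $\Theta\big((\frac m{\epsilon\alpha})^2\frac{\ln(n/m)}{\ln(\alpha/m)}\big)$ | Theorem 1, settings (a)–(c) |
| at most $c(m+\min\{n,\sqrt n/\epsilon\})$, for $m\ge100$ | $\Omega(m)$, even under input poisoning | Proposition 4 |

## 2 Preliminaries

**Notation.** The graph is undirected with vertex set $[n]$, and $d_i$ is the degree of user $i$. We set $x_{ij}=1$ if $ij$ is an edge and $x_{ij}=-1$ otherwise, including when $i=j$. Thus $\sum_jx_{ij}=2d_i-n$. Throughout, $0<\epsilon\le1$ and $1\le m<n$. The letters $C$ and $c$ denote a sufficiently large and a sufficiently small absolute constant.

**Edge LDP.** A randomizer is *$\epsilon$-edge LDP* if changing one bit of its input adjacency list changes the probability of any output event by a factor of at most $e^\epsilon$. It is *bitwise factorable* [1] if it applies an independent $\epsilon$-LDP randomizer to each bit. Randomized response with budget $\epsilon$ maps $x\in\{\pm1\}$ to a random sign with mean $x\tanh(\epsilon/2)$.

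## 3 Problem Overview

### 3.1 System Setting

As in [1], each user $j$ independently applies an $\epsilon$-edge LDP randomizer $R_j$ to their adjacency list and sends one response. For each $i$, the aggregator outputs a number $\hat d_i$ or a flag $\bot$. A protocol that never outputs $\bot$ is *flag-free*.

### 3.2 Threat Model

An attack corrupts a set $\mathcal M$ of at most $m$ users, chosen before the honest users toss their coins.

- **Input poisoning.** Corrupted users run their randomizers on arbitrary lists.
- **Response poisoning.** Corrupted users send arbitrary, jointly chosen responses.
- **Rushing response poisoning.** They may first look at the honest responses.

The first two models are those of [1]. Our upper bounds hold in all three.

### 3.3 A Motivating Attack

Suppose all attackers report the bit $1$ about each other under randomized response. Their reports are mutually consistent, and debiasing credits each of them with order $m/\epsilon$ extra edges.

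For a single target, each such report is plausible. For a group of $k$ targets it is not. An honest user's $k$ reported signs typically sum to $O(\epsilon k+\sqrt k)$, whereas an attacker's sum to $k$. An aggregator can therefore limit each user's influence on every group.

## 4 Quantifying Robustness

We use the per-user errors of [1]. If $\hat d_i$ is a number, the error is $|\hat d_i-d_i|$. A flag has error $\infty$ for an honest user and $0$ for a malicious user.

**Definition.** A user is an *$\alpha$-exception* if their error exceeds $\alpha$. A protocol is *$(\alpha,k)$-robust* against a class of attacks if, for every graph and every attack in the class, there are at most $k$ $\alpha$-exceptions with probability at least $0.9$.

The guarantees of [1] correspond to $k=0$. We study the range
$$C\Big(m+\frac{\sqrt{n\ln n}}\epsilon\Big)\le\alpha\le c\min\Big\{\frac m\epsilon,\,n\Big\},\tag{$\star$}$$
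which lies between their two rates. It is nonempty only when $\epsilon$ is small and $m$ exceeds $\sqrt{n\ln n}$. Put
$$K=\Big(\frac m{\epsilon\alpha}\Big)^2\frac{\ln(n/m)}{\ln(\alpha/m)}.$$

**Theorem 1.** *Assume $(\star)$. The least $k$ for which an $(\alpha,k)$-robust protocol exists is $\Theta(K)$ in each of the following settings:*

*(a) arbitrary protocols against rushing response poisoning;*

*(b) flag-free protocols against response poisoning;*

*(c) bitwise factorable protocols against response poisoning.*

*For arbitrary protocols against response poisoning, it lies between $\Omega((m/\epsilon\alpha)^2)$ and $O(K)$.*

Section 8 derives this theorem from the results below.

## 5 Robustness Lower Bounds

Our first bound needs neither a restriction on the protocol nor a rushing attacker.

**Theorem 2.** *Assume $(\star)$. Every protocol that is $(\alpha,k)$-robust against response poisoning has $k=\Omega((m/\epsilon\alpha)^2)$.*

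In particular, $k=0$ is impossible in this range without any factorability assumption, as [1] conjectured. The idea is as follows. Flipping $k$ edges can move a user's response distribution by order $\epsilon k$, but flipping them from a random starting pattern moves it by only $O(\epsilon\sqrt k)$. An attacker can hide the smaller movement.

**Theorem 3.** *Assume $(\star)$. In each of the settings (a), (b) and (c), every $(\alpha,k)$-robust protocol has $k=\Omega(K)$.*

The extra factor arises because honest users' lists may differ from one another. Suppose a user's edges to the targets have bias $\theta\in[0,1]$. An attacker can imitate the impossible bias $\lambda\approx\alpha/m$. The first $L$ moments of this behavior can be reproduced by rearranging about $m\lambda^L$ honest users. There are enough users to take $L\approx\ln(n/m)/\ln\lambda$, and matching $L$ moments lets the attacker handle $L$ times as many targets.

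Two further results mark the limits of what exceptions can achieve. First, a few exceptions cannot beat the input-poisoning rate.

**Proposition 4.** *Let $m\ge100$ and $0<\alpha\le c(m+\min\{n,\sqrt n/\epsilon\})$. Every protocol that is $(\alpha,k)$-robust against input poisoning has $k=\Omega(m)$.*

Second, some exceptions must be allowed to be honest. Protecting every honest user lets a constant fraction of the attackers through.

**Proposition 5.** *Let $m\ge2$ and $1\le\alpha\le c\min\{m/\epsilon,n\}$. Suppose that for every graph and response poisoning attack, a protocol has no honest $\alpha$-exception with probability at least $0.9$. Then some graph and input poisoning attack produce $\Omega(m)$ malicious $\alpha$-exceptions in expectation.*

The proofs are in Appendix A.

## 6 Reducing Exceptions with Group Estimates

We estimate every signed sum of $k$ degrees by adding up bounded contributions from the users. Plain clipping bounds the contributions but introduces bias. The next lemma removes the low-degree part of that bias. Write $s(u)=\sum_iu_i$, and let $\operatorname{clip}$ denote projection onto $[-2\sqrt{kL},2\sqrt{kL}]$.

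**Lemma 1.** *For integers $k,L\ge1$ there is $\varphi:\{\pm1\}^k\to[-2\sqrt k,2\sqrt k]$ such that $\psi=\operatorname{clip}(s)+\varphi$ has the same Fourier coefficients as $s$ in all degrees at most $L$.*

Fix $2\le\lambda\le1/\epsilon$ and $\delta\in(0,1)$, and set
$$\gamma=\tanh\frac\epsilon4,\qquad \Lambda=\ln\frac{16n}\delta,\qquad L=\Big\lceil\frac{\ln(n/m)}{\ln\lambda}\Big\rceil,\qquad k=\Big\lfloor\frac L{e\gamma^2\lambda^2}\Big\rfloor,$$
$$\beta=28\lambda m+\frac{22\sqrt{n\Lambda}}\epsilon,\qquad\beta_0=\frac{5(m+\sqrt{n\Lambda})}\epsilon,\qquad\kappa=\frac{2\Lambda}\epsilon.$$

**Protocol GroupFit.**

*Users.* User $j$ sends independent signs $y_{ij}$ with means $\gamma x_{ij}$, for $i\in[n]$, together with $d_j^{lap}=d_j+\mathrm{Lap}(2/\epsilon)$.

*Aggregator.*

1. For each $S\subseteq[n]$ of size $k$ and each $\sigma\in\{\pm1\}^S$, compute $Z_{S,\sigma}=\sum_j\psi\big((\sigma_iy_{ij})_{i\in S}\big)$.
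2. Choose $d'\in\mathbb R^n$ minimizing $\max_{S,\sigma}\big|Z_{S,\sigma}-\gamma\sum_{i\in S}\sigma_i(2d_i'-n)\big|$. If $k>n$, take $d'=0$.
3. Let $\bar d_i=(n+\gamma^{-1}\sum_jy_{ij})/2$, and let $\tilde d_i$ be the projection of $d_i'$ onto $[\bar d_i-\beta_0,\bar d_i+\beta_0]$.
4. Output $\hat d_i=d_i^{lap}$ if $|d_i^{lap}-\tilde d_i|\le\beta+\kappa$, and $\hat d_i=\tilde d_i$ otherwise.

Each of a user's two reports spends $\epsilon/2$, so the protocol is $\epsilon$-edge LDP. The comparison in Step 4 is adapted from Hybrid [1].

**Theorem 6.** *Let $2\le\lambda\le1/\epsilon$. For every graph and rushing response poisoning attack, the following holds with probability at least $1-\delta$. Outside a set of at most $10L/(\epsilon\lambda)^2$ users, GroupFit gives honest users error at most $\kappa$ and malicious users error at most $2\beta+\kappa$. Moreover, every user has error $O((m+\sqrt{n\Lambda}+\Lambda)/\epsilon)$.*

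The proof is in Appendix B. Finding $\varphi$ and performing Step 2 are linear programs, so the running time is $n^{O(k)}$. This is polynomial when $\epsilon$ and $m/n$ are fixed, but not in general.

## 7 Improving Average Error in Polynomial Time

Let $Y=(y_{ij})$ be the matrix of reported signs, with $\gamma$ and $\Lambda$ as above. The aggregator solves the semidefinite program
$$\max\sum_jw_j\quad\text{subject to}\quad w\in[0,1]^n,\quad Q\in[-\gamma,\gamma]^{n\times n},\quad\|Y\operatorname{diag}(w)-Q\|_{op}\le6\sqrt{n+\Lambda},$$
and outputs $\hat d=(n\mathbf 1+\gamma^{-1}Yw)/2$. The program does not involve $m$.

**Theorem 7.** *For every graph and rushing response poisoning attack, with probability at least $1-\delta$, every set $S$ of at least $m$ users satisfies*
$$\Big(\frac1{|S|}\sum_{i\in S}(\hat d_i-d_i)^2\Big)^{1/2}=O\Big(m+\frac{\sqrt{n\Lambda}}\epsilon\Big).$$

The proof is in Appendix B.

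## 8 Discussion

**Optimality (proof of Theorem 1).** The lower bounds are Theorems 2 and 3. For the upper bound, run GroupFit with $\delta=0.1$ and $\lambda=\alpha/(112m)$. By $(\star)$, we have $2\le\lambda\le1/\epsilon$, $2\beta+\kappa\le\alpha$ and $L=O(\ln(n/m)/\ln(\alpha/m))$. Theorem 6 then gives $O(K)$ exceptions, and GroupFit is flag-free. For setting (c), omit the Laplace reports and output $\tilde d$. Appendix B.2 shows that $\tilde d$ has error at most $\beta$ outside the same exceptional set. ∎

**What remains open.** For protocols that are neither factorable nor flag-free, facing an attacker who does not rush, our bounds differ by the factor $\ln(n/m)/\ln(\alpha/m)$. We also do not know whether $O(K)$ exceptions can be achieved in polynomial time throughout $(\star)$.

## 9 Related Work

*Poisoning under LDP.* Cheu, Smith and Ullman [2] established the $1/\epsilon$ amplification for tabular data. For graphs, [1] is the closest work. Our error measures and the comparison of an honest with a malicious world come from it. Later papers design attacks on particular graph protocols [3, 4]. We know of no earlier bound on the optimal number of affected users.

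*Untrusted batches and vectors.* Qiao and Valiant [5] showed that batches of $k$ samples reduce the effect of corruption by a factor $\sqrt k$. Chhor and Sentenac [6] proved a locally private version, with a logarithmic gap. Our trade-off has the same square root. Their honest batches are identically distributed, whereas adjacency lists are arbitrary, and this difference produces our ratio of logarithms. Zhao et al. [7] combine clipping with bias correction for sparse vectors. Their correction rescales a random projection, under a privacy notion that protects the whole vector.

*Techniques.* We use the two-point argument for Huber contamination [8], the pinning lemma [9, 10], moment-matching priors in the style of [11], and the reduction of binary randomizers to randomized response [12]. Applying that reduction to both reports about an edge is an idea of [1]. Section 7 adapts spectral outlier removal [13, 14].

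## 10 Conclusion

Response poisoning amplifies the worst user's error, but an aggregator can confine this amplification to few users. Between the input- and response-poisoning rates, we determined how few, up to a constant factor in three settings. In each of them, randomized response is an optimal randomizer, and only the aggregator has to change.

## A Proofs of Lower Bounds

### A.1 Definitions and Preliminary Results

We write the proofs for discrete responses. The general case is identical with densities. The norm $\|\cdot\|$ of a signed measure is its total absolute mass.

Fix a set $T$ of $D=\lfloor m/2\rfloor$ users. Call the other $N=n-D\ge n/2$ users *witnesses*. All our graphs have edges only between $T$ and the witnesses. A *world* is a distribution over pairs of a graph and an attack, drawn independently of the honest users' coins. A robustness guarantee applies to each such pair with $|\mathcal M|\le m$.

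**Fact 1.** *Let $x$ be a uniformly random block of input bits, with the other bits fixed, and let $y$ be the output of an $\epsilon$-edge LDP randomizer. For coordinates $U$ and $i\notin U$ in the block, $|\mathbb E[x_i\mid y,x_U]|\le\epsilon/2$ and $I(x_i;y,x_U)\le\epsilon^2/4$.*

*Proof.* The posterior odds of $x_i$ lie in $[e^{-\epsilon},e^\epsilon]$, so its posterior mean $h$ satisfies $|h|\le\tanh(\epsilon/2)$. A sign with mean $h$ has KL divergence at most $h^2$ from a uniform sign. ∎

**Lemma 2.** *Let $S$ be a set of users, with numbers $\Delta_i^\pm$ such that $|\Delta_i^+-\Delta_i^-|\ge4\alpha$ for $i\in S$. Suppose two worlds, $+$ and $-$, satisfy:*

1. *The vector of all responses has the same law in both.*
2. *In world $\pm$, with probability at least $0.9$, we have $|\mathcal M|\le m$ and $|d_i-\Delta_i^\pm|\le\alpha/2$ for all $i\in S$.*
3. *Either $S$ is honest in world $+$, or the protocol is flag-free.*

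*If the protocol is $(\alpha,k')$-robust against the attacks used, then $k'\ge|S|/2$.*

*Proof.* Suppose $k'<|S|/2$. Consider the event that more than half of the users $i\in S$ receive a number within $3\alpha/2$ of $\Delta_i^+$. It has probability at least $0.8$ in world $+$. In world $-$, when the degrees are as in condition 2, each such user has error at least $2\alpha$. So the event has probability at most $0.2$ there, contradicting condition 1. ∎

In Sections A.2–A.5, $\Delta_i^\pm$ is the expected degree, and $d_i$ is a sum of $N$ independent indicators. Also, the expected number of corrupted witnesses is at most $m/50$. Condition 2 then always holds. Markov's inequality gives $\Pr[|\mathcal M|>m]\le0.04$. By Hoeffding's inequality and $(\star)$, some degree deviates by more than $\alpha/2$ with probability at most $2ne^{-\alpha^2/2n}\le0.01$.

**Lemma 3** (see [8]). *Suppose a witness's honest response has law $P^\pm$ in world $\pm$, and let $\tau=\mathrm{TV}(P^+,P^-)$. The two laws can be made equal by corrupting the witness with probability at most $\tau$ in each world, independently of the graph.*

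*Proof.* Assume $\tau>0$. In world $\pm$, corrupt with probability $\tau/(1+\tau)$ and send a sample from $(P^\mp-P^\pm)_+/\tau$. Both laws become $\max(P^+,P^-)/(1+\tau)$. ∎

In Sections A.2–A.5, $k$ denotes the size of the target set $S\subseteq T$.

### A.2 Proof of Theorem 2

Let $k=\lfloor(m/(150\epsilon\alpha))^2\rfloor$. By $(\star)$, $1\le k\le D$. Fix $S\subseteq T$ of size $k$. Write $R_j(\sigma)$ for the response law of witness $j$ when its edges to $S$ follow the pattern $\sigma\in\{\pm1\}^S$ and it has no other edges.

For uniform $\sigma$, Fact 1 and the chain rule bound the mutual information between $\sigma$ and the response by $k\epsilon^2/4$. By Pinsker's inequality, the expected total variation distance from $R_j(\sigma)$ to the average response law is at most $\epsilon\sqrt{k/8}$. The same holds for $R_j(-\sigma)$. Hence some $\sigma$ satisfies
$$\sum_j\mathrm{TV}(R_j(\sigma),R_j(-\sigma))\le N\epsilon\sqrt{k/2}.$$

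In world $+$, every witness has pattern $-\sigma$ and $S$ is honest. In world $-$, each witness independently has pattern $\sigma$ with probability $p=4\alpha/N$, and pattern $-\sigma$ otherwise. In that world the users in $S$ are corrupted, and run their randomizers on their lists from world $+$. The users in $T\setminus S$ are isolated and honest in both worlds.

Expected degrees in $S$ differ by $pN=4\alpha$. The witnesses' total variation distances sum to at most $pN\epsilon\sqrt{k/2}\le m/50$. Apply Lemma 3 independently to each witness, and then apply Lemma 2. ∎

### A.3 An Extrapolating Measure

For Theorem 3, set
$$\eta=\frac m{100N},\qquad\lambda=\frac{1600\alpha}m,\qquad L=\Big\lfloor\frac{\ln(n/m)}{8\ln(6\lambda)}\Big\rfloor.$$
If $L=0$, then $K=O((m/\epsilon\alpha)^2)$ and Theorem 2 suffices. So assume $L\ge1$, and let
$$k=\Big\lfloor\frac L{2\epsilon^2\lambda^2}\Big\rfloor,\qquad B=(6\lambda)^L,\qquad\zeta=\frac{k\epsilon}{\sqrt D}.$$

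By $(\star)$, $C\sqrt n/m\le\epsilon\lambda\le1/2$. Also $L\le B\le(n/m)^{1/8}$. It follows that $k\le Lm^2/(C^2n)\le m/C^2$. Using $D\ge m/4$, we also get $\zeta\le L/(\epsilon\lambda^2\sqrt m)\le L\sqrt{m/n}$. Therefore
$$k=\Theta(K),\qquad k\le D/2,\qquad B\zeta\le1,\qquad\eta B^3\le1,\qquad N\eta\lambda=16\alpha.\tag1$$

**Lemma 4.** *There is a signed measure $a$ on $\{0,1/L,\dots,1\}$ with $\|a\|\le B$ whose moments $M_r=\sum_\theta a(\theta)\theta^r$ satisfy $M_r=\lambda^r$ for $r\le L$, and $0\le M_r\le\lambda^r$ for all $r$.*

*Proof.* Let $a(\ell/L)$ be the value at $\lambda$ of the $\ell$-th Lagrange basis polynomial for these nodes. Then $|a(\ell/L)|\le(\lambda L)^L/(\ell!\,(L-\ell)!)$, so $\|a\|\le(2\lambda L)^L/L!\le(2e\lambda)^L\le B$.

The moment $M_r$ is the value at $\lambda$ of the interpolant of $t^r$, so it equals $\lambda^r$ for $r\le L$. Divided differences of $t^r$ at nonnegative points are nonnegative, and $\lambda$ exceeds every node. Newton's interpolation formula therefore gives $M_r\ge0$, and its remainder term gives $\lambda^r-M_r\ge0$. ∎

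### A.4 Proof of Theorem 3 in Settings (a) and (b)

We first prove a pinning lemma that gains a factor $\epsilon$ from privacy.

**Lemma 5.** *Let $x$ be uniform on $\{\pm1\}^T$ and let $y=R_j(x)$. There is an integer $r$ with the following property. Choose a uniform $k$-set $S\subseteq T$ and a uniform $r$-set $U\subseteq T\setminus S$. Let $\mu_\omega$ be the posterior of $x_S$ given $\omega=(y,x_U)$, and let $\bar\mu_\omega$ be the product of its marginals. Then $\mathbb E\|\mu_\omega-\bar\mu_\omega\|\le\zeta$.*

*Proof.* Order $T$ uniformly at random as $i_1,\dots,i_D$. Let $\iota_r$ be the average over orderings of $I(x_{i_{r+1}};y,x_{i_1},\dots,x_{i_r})$. This sequence is nondecreasing, by exchangeability and because extra observations cannot reduce information. By Fact 1, it lies in $[0,\epsilon^2/4]$.

Take $U=\{i_1,\dots,i_r\}$ and $S=\{i_{r+1},\dots,i_{r+k}\}$. The chain rule gives
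$$\mathbb E\,\mathrm{KL}(\mu_\omega\|\bar\mu_\omega)=\sum_{q=0}^{k-1}(\iota_{r+q}-\iota_r)\le k(\iota_{r+k-1}-\iota_r).$$
Summed over $r=0,\dots,D-k$, the right side is at most $k^2\epsilon^2/4$. So it is at most $k^2\epsilon^2/(2D)$ for some $r$. Pinsker's and Jensen's inequalities finish the proof. ∎

**The graphs.** Write $a=a^+-a^-$ in positive and negative parts, and let $\delta_0$ be the point mass at $0$. By (1),
$$\pi^\pm=\eta a^\pm+(1-\eta\|a^\pm\|)\delta_0$$
are probability measures. Since $M_0=1$, we have $\pi^+-\pi^-=\eta(a-\delta_0)$.

Fix $S$ and $\sigma\in\{\pm1\}^S$, to be chosen below. In world $\pm$, each witness $j$ independently draws $\theta\sim\pi^\pm$. Given $\theta$, its bits $x_{ij}$ are independent, with mean $\theta\sigma_i$ for $i\in S$ and mean $0$ for $i\in T\setminus S$. Expected degrees in $S$ differ by $N\eta\lambda/2=8\alpha$.

**The witnesses' responses are close.** Fix $j$. Choose $S$ and $U$ as in Lemma 5, and choose $\sigma$ uniformly. Let $P_\theta$ be the law of $\omega$ given $\theta$. By Bayes' rule,
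$$P_\theta(\omega)=P_0(\omega)F_\omega(\theta\sigma),\qquad\text{where }F_\omega(z)=\mathbb E_{x\sim\mu_\omega}\prod_{i\in S}(1+z_ix_i).$$
Replacing $\mu_\omega$ by $\bar\mu_\omega$ gives $\bar F_\omega(z)=\prod_i(1+h_iz_i)$, where $|h_i|\le\epsilon/2$ by Fact 1. Below, $\omega\sim P_0$, so $\sigma$ is still uniform given $(S,U,\omega)$. We make three estimates.

First, $F_\omega(\sigma)=2^k\mu_\omega(\sigma)$ and $\bar F_\omega(\sigma)=2^k\bar\mu_\omega(\sigma)$. Evaluating at $\theta\sigma$ applies the noise operator, which contracts $L^1$ for $\theta\in[0,1]$. So Lemma 5 gives
$$\mathbb E\Big|\sum_\theta a(\theta)\big(F_\omega-\bar F_\omega\big)(\theta\sigma)\Big|\le B\zeta\le1.$$

Second, Parseval's identity in $\sigma$ and Lemma 4 give
$$\mathbb E_\sigma\Big(\sum_\theta a(\theta)\bar F_\omega(\theta\sigma)-\bar F_\omega(\lambda\sigma)\Big)^2\le\sum_{r>L}\binom kr\Big(\frac{\lambda\epsilon}2\Big)^{2r}\le\sum_{r>L}\Big(\frac e8\Big)^r\le1.$$

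Third, $\lambda|h_i|\le1$, so $\bar F_\omega(\lambda\sigma)$ is nonnegative. Its mean over $\sigma$ is $1$.

Together these give $\mathbb E\|\sum_\theta a(\theta)P_\theta\|\le3$. The laws of $\omega$ in the two worlds differ by $\eta(\sum_\theta a(\theta)P_\theta-P_0)$, which has expected norm at most $4\eta$. The response is a function of $\omega$, so the total variation distance $\tau_j$ between its two laws satisfies $\mathbb E_{S,\sigma}\tau_j\le2\eta$. We can therefore fix $S$ and $\sigma$ with $\sum_j\tau_j\le2\eta N=m/50$.

**The attacks.** Apply Lemma 3 independently to each witness. The witnesses' responses then have the same joint law in both worlds. In both worlds, corrupt $T\setminus S$ and have these users send fixed responses.

In setting (b), do the same with $S$. In setting (a), leave $S$ honest in world $+$. In world $-$, corrupt $S$ and observe the witnesses' responses. Then sample the responses of $S$ from their conditional law in world $+$, given those observations.

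In either setting Lemma 2 applies, and gives at least $k/2=\Omega(K)$ exceptions. ∎

### A.5 Proof of Theorem 3 in Setting (c)

Without rushing, we need an exact simulation. We obtain one by squaring an extrapolated density to make it nonnegative.

Fix $S\subseteq T$ of size $k$. For $i\in S$ and a witness $j$, the two endpoints' reports about $x_{ij}$ together form a $2\epsilon$-LDP randomizer of one bit. By [12], such a randomizer is a post-processing of randomized response with budget $2\epsilon$. So the pair of reports is generated from a hidden sign $u_{ij}$ with mean $2gx_{ij}$, where $g=\tanh(\epsilon)/2\le\epsilon/2$.

If a witness's bits toward $S$ are independent with mean $\theta$, its hidden signs have density $p_\theta(u)=\prod_i(1+2g\theta u_i)$ relative to the uniform law. Define
$$G(u)=\sum_\theta a(\theta)\prod_{i\in S}(1+g\theta u_i),\qquad\Phi=\frac{G^2}{\mathbb EG^2},$$
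where $\mathbb E$ is over uniform $u$. Then $\Phi$ is a probability density. Put $z=\lambda^2g^2\le1/16$. The degree-$r$ Fourier coefficients of $G$ equal $M_rg^r$, so $1\le\mathbb EG^2\le(1+z)^k$.

**$\Phi$ is a signed mixture of honest densities.** For a sign $v$,
$$(1+g\theta v)(1+g\theta'v)=(1+g^2\theta\theta')(1+2g\theta''v),\qquad\theta''=\frac{\theta+\theta'}{2(1+g^2\theta\theta')}\in[0,1].$$
Expanding $G^2$ thus gives $\Phi=\sum_\theta b(\theta)p_\theta$ for a finitely supported signed measure $b$ on $[0,1]$. Its total mass is $1$, and $\|b\|\le B^2(1+g^2)^k\le B^2e^L\le B^3$.

**The mean of $b$ is large.** Since all $M_r$ are nonnegative,
$$\mathbb E[u_iG^2]=2\sum_r\binom{k-1}rM_rM_{r+1}g^{2r+1}\ge2\lambda g\sum_{r<L}\binom{k-1}rz^r.$$
Also $\mathbb E[u_i\Phi]=2g\sum_\theta b(\theta)\theta$. Hence
$$\sum_\theta b(\theta)\theta\ge\frac\lambda{1+z}\Pr\Big[\mathrm{Bin}\Big(k-1,\frac z{1+z}\Big)<L\Big]\ge\frac\lambda2,$$
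by Markov's inequality and $kz\le L/8$.

**The worlds.** Let $\nu=(1-\eta\|b^+\|)\delta_0$, which is nonnegative by (1). The only edges run between $S$ and the witnesses, and different witnesses are independent.

In world $+$, nobody is corrupted, and each witness draws its bias $\theta$ from $\eta b^++\nu$.

In world $-$, the set $S$ is corrupted. Each witness is corrupted with probability $\eta$, in which case its true bias is $0$. For such a witness, the attacker draws the hidden signs from $\Phi$ and uses them to generate both endpoints' reports. Otherwise the witness's bias is drawn according to $\eta b^-+\nu$, which has mass $1-\eta$. All remaining reports are generated honestly.

Since $\Phi=\sum_\theta(b^+-b^-)(\theta)p_\theta$, the hidden signs have the same law in both worlds. So do all the responses. Expected degrees in $S$ differ by at least $N\eta\lambda/4=4\alpha$, and the expected number of corrupted witnesses is $m/100$. Lemma 2 gives at least $k/2=\Omega(K)$ exceptions. ∎

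### A.6 Proof of Proposition 4

First suppose $\alpha\le D/4$. In world $+$, the set $T$ is honest and fully joined to $D$ corrupted witnesses, who input empty lists. In world $-$, the graph is empty, and the users in $T$ input their lists from world $+$. Lemma 2 gives $k\ge D/2$.

Otherwise $\alpha>D/4\ge10$, and hence $\alpha\le2c\min\{n,\sqrt n/\epsilon\}$. Corrupt each member of $T$ independently with probability $1/2$. Honest members are adjacent to all witnesses. Each corrupted member lacks each of these edges independently with probability $p=4\alpha/N$. Every member inputs the list of all witnesses.

Fix $i\in T$ and condition on which other members are corrupted. The responses are then independent. Corrupting $i$ changes each witness's response probabilities by a factor within $1\pm p(e^\epsilon-1)$, and leaves the other response laws unchanged. The total KL divergence is at most $3Np^2\epsilon^2\le384c^2$, so the total variation distance is at most $0.1$.

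Consider the event that $\hat d_i$ is a number within $\alpha$ of $N$. An honest $i$ is an exception if the event fails. A corrupted $i$ is an exception if the event holds and $d_i<N-2\alpha$. By Chebyshev's inequality, the last condition fails with probability at most $1/\alpha\le0.1$.

So $i$ is an exception with probability at least $(1-0.1-0.1)/2=0.4$. Robustness bounds the expected number of exceptions in $T$ by $k+0.1D$. Hence $k\ge0.3D$. ∎

### A.7 Proof of Proposition 5

Fix a set $J$ of $\lceil3\alpha\rceil$ witnesses. In world $0$, the graph is empty, and every member of $T$ is corrupted and inputs the list $J$.

For $i\in T$, define world $i$ as follows. User $i$ is honest and adjacent to $J$, and the rest of $T$ behaves as before. Each $j\in J$ is independently corrupted with probability $1-e^{-\epsilon}$. If corrupted, it sends a sample from
$$\frac{R_j(\emptyset)-e^{-\epsilon}R_j(\{i\})}{1-e^{-\epsilon}},$$
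which is a distribution by privacy. The responses have the same law as in world $0$.

The expected number of corrupted witnesses is at most $4\epsilon\alpha\le m/50$. So with probability at least $0.86$, $\hat d_i$ is a number within $\alpha$ of $|J|$. In world $0$, this makes $i$ a malicious exception. Summing over $i\in T$ proves the claim. ∎

## B Proofs of Algorithmic Guarantees

Let $Y^\circ$ be the sign matrix that would be sent if everyone were honest. It has independent entries and differs from $Y$ only in the columns of $\mathcal M$. Note that $\epsilon/5\le\gamma\le\epsilon/4$.

### B.1 Proof of Lemma 1

Norms here are with respect to the uniform law. Let $\xi=s-\operatorname{clip}(s)$. By Hoeffding's inequality,
$$\|\xi\|_2^2=\int_0^\infty2t\Pr\big[|s|>2\sqrt{kL}+t\big]\,dt\le\int_0^\infty4t\,e^{-2L-t^2/2k}\,dt=4ke^{-2L}.$$
Every polynomial $f$ of degree at most $L$ on the cube satisfies $\|f\|_2\le e^L\|f\|_1$ [15, Theorem 9.22]. Hence $|\mathbb E[f\xi]|\le2\sqrt k\,\|f\|_1$ for all such $f$.

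By the Hahn–Banach theorem, there is $\varphi$ with $\|\varphi\|_\infty\le2\sqrt k$ and $\mathbb E[f\varphi]=\mathbb E[f\xi]$ for all these $f$. Thus $\psi-s=\varphi-\xi$ has no Fourier coefficients of degree at most $L$. ∎

### B.2 Proof of Theorem 6

Assume for now that $k\le n$. Put $H=4\sqrt{kL}$, so that $|\psi|\le H$. The statistic $Z_{S,\sigma}$ estimates $\gamma\sum_{i\in S}\sigma_i(2d_i-n)$, with three sources of error.

**Corruption.** Replacing $Y$ by $Y^\circ$ changes $Z_{S,\sigma}$ by at most $2mH$.

**Bias.** Let $u$ have independent coordinates with means $\pm\gamma$. By Lemma 1, Cauchy–Schwarz and Parseval,
$$|\mathbb E\psi(u)-\mathbb Es(u)|\le H\Big(\sum_{r>L}\binom kr\gamma^{2r}\Big)^{1/2}\le H\Big(\sum_{r>L}\lambda^{-2r}\Big)^{1/2}\le H\lambda^{-L}\le\frac{Hm}n.$$
The total bias is therefore at most $mH$.

**Noise.** Under $Y^\circ$, the sum of the clipped terms is a function of $nk$ independent signs, each of which changes it by at most $2$. By McDiarmid's inequality, it deviates from its mean by more than $k\sqrt{2n\Lambda}$ with probability at most $2e^{-k\Lambda}$. By Hoeffding's inequality, the sum of the $\varphi$ terms deviates by more than $2k\sqrt{2n\Lambda}$ with at most the same probability. There are at most $(2n)^k$ pairs $(S,\sigma)$, so the total failure probability is at most $4(\delta/8)^k\le\delta/2$.

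**The fitted vector.** Outside this failure event, the true vector $d$ has objective value at most $E=3mH+3k\sqrt{2n\Lambda}$ in Step 2. So does the minimizer $d'$. Hence $2\gamma\sum_{i\in S}\sigma_i(d_i'-d_i)\le2E$ for all $S$ and $\sigma$.

Choose $S$ to contain the $k$ largest errors and $\sigma$ to be their signs. Since $k\ge L/(2e\gamma^2\lambda^2)$, the average of these errors is at most
$$\frac E{\gamma k}\le12\sqrt{2e}\,\lambda m+\frac{3\sqrt{2n\Lambda}}\gamma\le\beta.$$
Thus the set $\mathcal E=\{i:|d_i'-d_i|>\beta\}$ has fewer than $k\le10L/(\epsilon\lambda)^2$ members. This also holds, trivially, when $k>n$.

**The output.** By Hoeffding's inequality, except with probability $\delta/8$, every $i$ satisfies
$$|\bar d_i-d_i|\le\frac{2m+\sqrt{2n\Lambda}}{2\gamma}\le\beta_0.$$
The interval in Step 3 then contains $d_i$, so $|\tilde d_i-d_i|\le\min\{|d_i'-d_i|,2\beta_0\}$. Except with probability $\delta/16$, every honest Laplace report is within $\kappa$ of the truth.

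On these events, an honest user outside $\mathcal E$ passes the comparison in Step 4 and has error at most $\kappa$. Every user satisfies $|\hat d_i-\tilde d_i|\le\beta+\kappa$. So the error is at most $2\beta+\kappa$ outside $\mathcal E$, and at most $2\beta_0+\beta+\kappa$ everywhere. Since $\lambda\le1/\epsilon$, the last bound has the claimed order. ∎

### B.3 Proof of Theorem 7

Let $X=(x_{ij})$, $W=Y^\circ-\gamma X$ and $\rho=6\sqrt{n+\Lambda}$. For unit vectors $u$ and $v$, Hoeffding's inequality gives $\Pr[u^\top Wv>t]\le e^{-t^2/2}$. Using $1/4$-nets of size $9^n$,
$$\Pr[\|W\|_{op}>\rho]\le81^ne^{-\rho^2/8}\le e^{-\Lambda}.$$
Also $\|W\mathbf 1\|_\infty\le\sqrt{2n\Lambda}$, except with probability $\delta/8$. Assume both norm bounds hold.

The indicator vector $w$ of the honest users is feasible, with $Q=\gamma X\operatorname{diag}(w)$. So an optimal solution $(w,Q)$ has $\|\mathbf 1-w\|_1\le m$. Let $w'$ be $w$ with the coordinates in $\mathcal M$ set to zero, and let $f=w'-\mathbf 1$. Then $\|f\|_1\le2m$ and $\|f\|_2\le\sqrt{2m}$. Since $Yw'=(\gamma X+W)w'$,
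$$2\gamma(\hat d-d)=Yw-\gamma X\mathbf 1=\big[Q\mathbf 1_{\mathcal M}+\gamma Xf+W\mathbf 1\big]+\big[(Y\operatorname{diag}(w)-Q)\mathbf 1_{\mathcal M}+Wf\big].$$

The first bracket has $\ell_\infty$ norm at most $3\gamma m+\sqrt{2n\Lambda}$. The second has $\ell_2$ norm at most $3\rho\sqrt m$. The root-mean-square error over any set of at least $m$ users is therefore at most
$$\frac{3\gamma m+\sqrt{2n\Lambda}+3\rho}{2\gamma}=O\Big(m+\frac{\sqrt{n\Lambda}}\epsilon\Big).$$
Solving the program with additive slack $1$ in the objective and in the norm constraint takes polynomial time and changes only the constants. ∎
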